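\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{\Large\textsc{Firing frequency of ergodically forced leaky neurons --
    A spike counting approach}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A theorem of J\"ager says that an ergodically forced integrate-and-fire
  neuron, whose drift is bounded between the thresholds, uniformly Lipschitz and
  non-increasing in the potential, almost surely has a unique asymptotic firing
  frequency. This note gives a short proof. One non-increasing integer compares
  the spike counts of any two solutions, and one integration then reduces the
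  theorem to Birkhoff's. The argument also covers drifts that are positive at
  the rest potential instead of monotone, for initial values at or above that
  potential. In both cases the convergence is uniform if the drift is continuous
  and the forcing is a continuous uniquely ergodic flow on a compact metric
  space.
\end{abstract}

\section{Introduction}

The integrate-and-fire model, which goes back to Lapicque \cite{lapicque},
reduces a neuron to a scalar differential equation and a reset rule. With
periodic input it is traditionally studied through circle maps, the firing
frequency being read off from a rotation number \cite{pakdaman,brette}. J\"ager
\cite{jaeger} carried this approach over to arbitrary ergodic input. Our purpose
is to prove his result directly, by counting spikes. We begin with the model.

The input is a {\em metric dynamical system} $(\Theta,\mathcal B,\mu,\omega)$,
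that is, a jointly measurable flow $\omega_t(\theta)=\theta\cdot t$ preserving a
probability measure $\mu$ \cite{arnold}. We normalise the lower and upper
thresholds of the {\em membrane potential} $V$ to $0$ and $1$, and fix a {\em
  rest potential} $V_r\in[0,1)$. Starting from $V(0)=x\in[0,1)$, the potential
follows
\begin{equation}\label{e.ode}
  \dot V(t) \ = \ F(\theta\cdot t,V(t))
\end{equation}
until it reaches $1$. The neuron then emits a {\em spike} and is reset:
\begin{equation}\label{e.reset}
  V(t) \ = \ V_r \quad\text{if } V(t^-)=1 \ .
\end{equation}
Throughout, $F:\Theta\times\R\to\R$ is measurable and satisfies the standing
assumptions of \cite{jaeger}: there are $B,L>0$ such that for all
$\theta\in\Theta$ and $V,W\in\R$
\begin{equation}\label{e.standing}
  \sup_{[0,1]}|F(\theta,\cdot)|\leq B \ , \qquad
  |F(\theta,V)-F(\theta,W)|\leq L|V-W| \ , \qquad F(\theta,0)\geq 0 \ .
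\end{equation}
Let $t_n=t_n(\theta,x)$ be the time of the $n$-th spike. If there are fewer than
$n$ spikes, we put $t_n=\infty$ and $n/t_n=0$. The main result of \cite{jaeger}
is the following.

\begin{thm}[J\"ager]\label{t.main}
  Let $(\Theta,\mathcal B,\mu,\omega)$ be ergodic, and let $F$ satisfy
  \eqref{e.standing} and be non-increasing in $V$. Then there is $\nu\in\R$ such
  that, for $\mu$-almost every $\theta$ and all $x\in[0,1)$,
  \begin{equation}\label{e.frequency}
    \lim_{n\to\infty} n/t_n(\theta,x) \ = \ \nu \ .
  \end{equation}
\end{thm}

The basic example is the {\em leaky integrate-and-fire model}
$F(\theta,V)=-a(\theta)V+b(\theta)$, with bounded measurable $a,b\geq 0$. The
difficulty is that inhibition may push the potential below $V_r$, where a reset
can leave one solution above another, and that spike times may depend
discontinuously on the data. As pointed out in \cite{jaeger}, discontinuities
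also stand in the way of stronger conclusions for uniquely ergodic forcing.
Spike counts are robust enough to get past this obstacle, and they treat
J\"ager's second class of models at the same time.

\begin{thm}\label{t.second}
  Let $F$ satisfy \eqref{e.standing}. Suppose that either
  \begin{itemize}
  \item[(i)] $F$ is non-increasing in $V$, and $I=[0,1)$; or
  \item[(ii)] $F(\theta,V_r)>0$ for all $\theta\in\Theta$, and $I=[V_r,1)$.
  \end{itemize}
  Then the following statements hold.
  \begin{itemize}
  \item[(a)] If $(\Theta,\mathcal B,\mu,\omega)$ is ergodic, there is $\nu\in\R$
    such that \eqref{e.frequency} holds for $\mu$-almost every $\theta$ and all
    $x\in I$.
  \item[(b)] If $\omega$ is a continuous uniquely ergodic flow on a compact
    metric space $\Theta$ and $F$ is continuous, then \eqref{e.frequency} holds
    uniformly on $\Theta\times I$.
  \end{itemize}
\end{thm}

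Case (ii) corresponds to \cite[Theorem~1.2]{jaeger}, where part (b) requires in
addition that $F(\theta,1)>0$. That theorem is phrased in terms of $t_n/n$,
whose limit is $1/\nu\in(0,\infty]$. It is stated for all $x\in[0,1)$ and proved
for $V_r=0$. When $V_r>0$ the range of $x$ has to be narrowed as above: for
$F(\theta,V)=V$ and $V_r=1/2$, the neuron never fires from $x=0$, but has
frequency $1/\log 2$ from $x=1/2$. In case (i), part (b) applies for instance to
the leaky model with continuous quasiperiodic coefficients $a,b\geq0$, whatever
the sign of the drift at $V_r$ and at $1$.

\section{The circle map approach revisited}\label{Revisited}

This section is informal. It explains which steps are saved and where the ideas
have appeared before.

The proof in \cite{jaeger}, which is the only proof of Theorem~\ref{t.main}
known to us, identifies $[0,1)$ with a circle, constructs a lift of the
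resulting semiflow and verifies its cocycle property. This lift is in general
neither continuous nor monotone. It is shown to be monotone up to a constant, by
an induction over alternating spikes for initial values in $[V_r,1)$, a second
induction bounding the transient below $V_r$, and a reduction of the remaining
positions to these. The fibred rotation number of Herman \cite{herman} and Li
and Lu \cite{lilu} is then extended to such lifts by means of Kingman's
subadditive ergodic theorem.

The source of these complications is that the circle has length $1$, whereas a
reset has size
\[
  h \ = \ 1-V_r \ .
\]
We therefore drop the circle and measure the lead of one solution over another
in units of $h$. To fire on its own, a solution has to spend one unit of its
lead. It regains at most one unit when the other solution fires, and nothing
between spikes. This bookkeeping (Proposition~\ref{p.comparison}) is the same
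for all initial values, so it replaces both inductions and the reduction. As a
result, the number of spikes in a time window is determined by the input up to a
bounded error, and sliding the window along the time axis gives an ordinary
ergodic average.

Both steps have precursors. Order properties of spike trains, and the resulting
independence of the frequency from the initial condition whenever it exists, are
found in Brette \cite{brette}; see also \cite{pakdaman}, and \cite{kns} for
linear models with almost periodic input. Closest to our comparison is an
induction for discrete-time neurons in \cite[Appendix~C]{resets}. Its hypothesis
is the inequality $Q\leq0$ for the quantity $Q$ in \eqref{e.Q} below. For forced
circle homeomorphisms, it is known that Birkhoff's theorem suffices to obtain
the rotation number; see \cite[Proposition~A.1]{gk} and
\cite[Proposition~2.1]{dgk}. The error bound $|\nu-\nu_T|\leq K/T$ obtained
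below is the counterpart of bounds for circle maps in \cite{sfgp} and
\cite[Theorem~7]{lilloyd}. None of these results is used in what follows.

\section{Construction of the spike count}\label{Construction}

We collect some routine facts, which need only \eqref{e.standing}. Equation
\eqref{e.ode} is understood in integrated form. Picard iteration gives unique
global solutions $\varphi_t(\theta,x)$, continuous in $t$ and measurable in
$(t,\theta,x)$.

If $V$ and $W$ solve \eqref{e.ode} on $[s,t]$, then $d=V-W$ satisfies $\dot
d=\alpha d$. Here $\alpha$ is the difference quotient of $F$ between $V$ and
$W$, taken to be $0$ where $V=W$, so that $|\alpha|\leq L$. Hence
\begin{equation}\label{e.difference}
  d(t) \ = \ e^{\int_s^t\alpha}\,d(s) \ .
\end{equation}
Comparing $V$ with a constant $c$ in the same way gives, with $|\beta|\leq L$,
\begin{equation}\label{e.barrier}
  V(t)-c \ = \ e^{\int_s^t\beta}\,(V(s)-c)
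  +\int_s^t e^{\int_r^t\beta}\,F(\theta\cdot r,c)\,dr \ .
\end{equation}
The choice $c=0$ shows that the potential stays in $[0,1)$.

Let $\tau(\theta,x)=\inf\{t\geq0\mid\varphi_t(\theta,x)=1\}$. Then
$t_1=\tau(\theta,x)$, and $t_{n+1}=t_n+\tau(\theta\cdot t_n,V_r)$ as long as
$t_n<\infty$. The {\em spike count} is
\[
  N_t(\theta,x) \ = \ \#\{n\geq1\mid t_n(\theta,x)\leq t\} \ .
\]
These functions are measurable, since $\tau\leq t$ if and only if
$\sup_{q\in\mathbb Q\cap[0,t]}\varphi_q\geq1$. To get from $V_r$ to $1$ the
potential needs time at least $\delta=h/B$, so an interval of length $T$
contains at most $M_T=1+T/\delta$ spikes. Finally, if $V$ is the potential with
data $(\theta,x)$, then $V(s+\cdot)$ obeys \eqref{e.ode} and \eqref{e.reset}
with input $\theta\cdot s$. By uniqueness,
\begin{equation}\label{e.restart}
  N_{s+T}(\theta,x)-N_s(\theta,x) \ = \ N_T(\theta\cdot s,V(s))
  \qquad\forall s,T\geq0 \ .
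\end{equation}

\section{Uniqueness of the firing frequency}\label{Uniqueness}

A {\em path} with input $\theta$ is a right-continuous function
$V:[0,T]\to(-\infty,1]$ which has finitely many jumps, each from $1$ to $V_r$,
and solves \eqref{e.ode} between them. We write $N_V(t)$ for its number of jumps
in $(0,t]$. The membrane potential is a path. A general path may also touch $1$
without jumping, which will be useful in Section~\ref{Modifications}.

Let $\kappa(d)=\#\{j\in\N_0\mid jh\leq d\}$ be the number of times $h$ has to be
subtracted from $d$ to make it negative. This function is non-negative and
non-decreasing, and
\begin{equation}\label{e.kappa}
  \kappa(d)-\kappa(d-h) \ = \
  \begin{cases} 1 & \text{if } d\geq0 \ ,\\ 0 & \text{if } d<0 \ .\end{cases}
\end{equation}

\begin{prop}\label{p.comparison}
  Let $F$ be non-increasing in the potential, and let $V,W$ be paths with the
  same input. Then
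  \begin{equation}\label{e.Q}
    Q(t) \ = \ N_V(t)-N_W(t)+\kappa(V(t)-W(t))
  \end{equation}
  is non-increasing. In particular, $N_V(T)-N_W(T)\leq\kappa(V(0)-W(0))$.
\end{prop}

\begin{proof}
  Let $d=V-W$. If there is no jump in $(s,t)$, then \eqref{e.difference} holds
  with $\alpha\leq0$. A negative $d$ thus stays negative and a non-negative $d$
  does not grow, so $\kappa(d(t^-))\leq\kappa(d(s))$. At a jump time $t$ we use
  \eqref{e.kappa}.
  \begin{itemize}
  \item If only $V$ jumps, then $d(t^-)=1-W(t)\geq0$ and $d$ drops by $h$. So
    $\kappa(d)$ drops by one, while $N_V$ rises by one.
  \item If only $W$ jumps, then $d$ rises by $h$. So $\kappa(d)$ rises by at
    most one, while $N_W$ rises by one.
  \item If both jump, then neither $d$ nor $N_V-N_W$ changes.
  \end{itemize}
  Hence $Q$ never increases, and $N_V(T)-N_W(T)\leq Q(T)\leq Q(0)$.
\end{proof}

The only other ingredient is Birkhoff's theorem \cite[Chapter~1]{cfs}: if the
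flow is ergodic and $f$ is bounded and measurable, then
$\frac1t\int_0^tf(\theta\cdot s)\,ds\to\int f\,d\mu$ for $\mu$-almost every
$\theta$.

\begin{proof}[Proof of Theorem~\ref{t.main}]
  Put $K=\kappa(1)$, and for integers $T\geq1$ let
  \[
    f_T(\theta) \ = \ N_T(\theta,V_r) \ , \qquad
    \nu_T \ = \ \frac1T\int_\Theta f_T\,d\mu \ .
  \]
  Write $N_t=N_t(\theta,x)$. By \eqref{e.restart} and
  Proposition~\ref{p.comparison}, applied in both directions,
  \[
    |N_{s+T}-N_s-f_T(\theta\cdot s)| \ \leq \ K \qquad\forall s\geq0 \ .
  \]
  We integrate this over $s\in[0,t]$. In the identity
  \[
    \int_0^t(N_{s+T}-N_s)\,ds \ = \ \int_0^T(N_{t+s}-N_s)\,ds
  \]
  the integrand on the right is within $M_T$ of $N_t$, because $N_{t+s}-N_t$ and
  $N_s$ both lie in $[0,M_T]$. Division by $tT$ therefore gives
  \begin{equation}\label{e.window}
    \left|\frac{N_t}{t}-\frac1{tT}\int_0^tf_T(\theta\cdot s)\,ds\right|
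    \ \leq \ \frac KT+\frac{M_T}{t} \ .
  \end{equation}
  By Birkhoff's theorem, there is a set of full measure on which the time
  averages of all the $f_T$ converge to their means. For $\theta$ in this set,
  all $x$ and all $T$ we obtain
  \[
    \limsup_{t\to\infty}|N_t/t-\nu_T| \ \leq \ K/T \ .
  \]
  In particular $|\nu_S-\nu_T|\leq K/S+K/T$, so the $\nu_T$ have a limit $\nu$,
  with $|\nu-\nu_T|\leq K/T$. Letting $T\to\infty$ shows that $N_t/t\to\nu$.

  If all $t_n$ are finite, then $t_n\to\infty$ and $n/t_n=N_{t_n}/t_n\to\nu$.
  Otherwise $N_t$ is bounded, so $\nu=0$, and $n/t_n=0$ for large $n$.
\end{proof}

\begin{rem}
  (a) An ergodic theorem cannot be avoided. For $F(\theta,V)=b(\theta)\geq0$ and
  $V_r=0$ we have $N_t(\theta,0)=\lfloor\int_0^tb(\theta\cdot s)\,ds\rfloor$, so
  Theorem~\ref{t.main} contains the version of Birkhoff's theorem that we used.

  (b) In \cite[Section~4]{jaeger} the first two conditions in
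  \eqref{e.standing} are relaxed. It is only required that
  $\int_0^1\sup_{[0,1]}|F(\theta\cdot t,\cdot)|\,dt\leq C$ for all $\theta$, and
  that the Lipschitz constant of $F(\theta\cdot t,\cdot)$ on $[0,1]$ is locally
  integrable in $t$. Our proof covers this as well. Extend $F(\theta,\cdot)$
  from $[0,1]$ by its boundary values. Then $\alpha$ and $\beta$ are locally
  integrable, and for integer $T$ we may take $M_T=1+CT/h$.

  (c) The condition $F(\theta,0)\geq0$ is part of the model, but it can be
  dropped if one is willing to quote Kingman's theorem \cite{kingman}. The
  potential then takes values in $(-\infty,1)$, and
  Proposition~\ref{p.comparison} and \eqref{e.restart} remain valid. As
  $\kappa(x-V_r)\leq1$ for $x<1$, they show that the bounded functions
  $u_n=f_n+1$ satisfy $u_{n+m}\leq u_n+u_m\circ\omega_n$. By Kingman's theorem
  $u_n/n$ converges almost everywhere, and so does $N_t(\theta,V_r)/t$ by
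  monotonicity of $N_t$ in $t$. The same two facts show that
  $\limsup_tN_t(\theta,x)/t$ is independent of $x$ and invariant under the flow,
  hence almost everywhere constant. Since $N_t(\theta,x)-N_t(\theta,V_r)$ is
  bounded in $t$, the conclusion of Theorem~\ref{t.main} follows.
\end{rem}

\section{Modifications needed for Theorem~\ref{t.second}}\label{Modifications}

\begin{prop}\label{p.positive}
  Suppose that $F(\theta,V_r)>0$ for all $\theta$. Then paths starting in
  $[V_r,1]$ stay there, and the conclusion of Proposition~\ref{p.comparison}
  holds for any two such paths with the same input.
\end{prop}

\begin{proof}
  By \eqref{e.barrier} with $c=V_r$, a solution of \eqref{e.ode} that starts at
  or above $V_r$ is strictly above $V_r$ at all later times. This gives the
  first claim. In Proposition~\ref{p.comparison}, monotonicity of $F$ served
  only to show that $\kappa(d(t^-))\leq\kappa(d(s))$ when $s<t$ and there is no
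  jump in $(s,t)$. If $d(s)<0$, both sides vanish by \eqref{e.difference}. If
  $d(s)\geq0$, the right side is at least one. The left side is at most one,
  since $W(t^-)>V_r$ implies $d(t^-)<h$.
\end{proof}

With this proposition, the proof of Theorem~\ref{t.main} applies unchanged to
$x\in I$ in case (ii). This proves Theorem~\ref{t.second}(a). For part (b),
observe that \eqref{e.window} tolerates a bounded change of $f_T$. It is
therefore enough that $f_T$ be close to a continuous function.

\begin{prop}\label{p.continuous}
  Under the assumptions of Theorem~\ref{t.second}(b), for every integer $T\geq1$
  there is a continuous $g_T:\Theta\to\R$ with $|g_T-f_T|\leq1$.
\end{prop}

\begin{rem}
  The proof uses that a path which touches the threshold may or may not jump.
  This is analogous to filling in the gaps in the graph of a discontinuous
  monotone circle map, compare \cite{rt}.
\end{rem}

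\begin{proof}[Proof of Proposition~\ref{p.continuous}]
  We claim that every $\theta$ has an open neighbourhood on which
  $|f_T-f_T(\theta)|\leq1$. Otherwise, since $f_T$ takes finitely many values,
  there are $\theta_j\to\theta$ and an integer $m$ with $f_T(\theta_j)=m$ and
  $|m-f_T(\theta)|>1$. Passing to a subsequence, we may assume that
  $t_i(\theta_j,V_r)\to s_i\leq T$ for $1\leq i\leq m$. With $s_0=0$, we have
  $s_i-s_{i-1}\geq\delta$. For $t\in[0,T]$ let
  \[
    W(t) \ = \ \varphi_{t-s_i}(\theta\cdot s_i,V_r) \ , \qquad
    \text{where } i=\max\{k\leq m\mid s_k\leq t\} \ .
  \]
  As $F$ and $\omega$ are continuous, Gronwall's inequality shows that $\varphi$
  is jointly continuous. At every time other than the $s_i$, the potentials with
  data $(\theta_j,V_r)$ therefore converge to $W$, so that $W\leq1$. For the
  same reason $\varphi_{s_i-s_{i-1}}(\theta\cdot s_{i-1},V_r)=1$ for $1\leq
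  i\leq m$. Thus $W$ is a path with input $\theta$ that starts at $V_r$ and has
  $m$ jumps. Proposition~\ref{p.comparison} or \ref{p.positive} now yields
  $|m-f_T(\theta)|\leq\kappa(0)=1$, a contradiction.

  By compactness, finitely many of these neighbourhoods, belonging to points
  $\vartheta_1,\ldots,\vartheta_l$, cover $\Theta$. Choose a subordinate
  continuous partition of unity $\psi_1,\ldots,\psi_l$ and let
  $g_T=\sum_kf_T(\vartheta_k)\psi_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.second}(b)]
  The unique invariant measure $\mu$ is ergodic, and the time averages of every
  continuous function converge uniformly to its mean \cite[Chapter~1]{cfs}. By
  Proposition~\ref{p.continuous}, inequality \eqref{e.window} holds on
  $\Theta\times I$ with $g_T$ and $K+1$ in place of $f_T$ and $K$. Moreover
  $|\nu-\frac1T\int g_T\,d\mu|\leq(K+1)/T$. Hence, for every $T$,
  \[
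    \limsup_{t\to\infty}\ \sup_{\Theta\times I}|N_t/t-\nu|
    \ \leq \ 2(K+1)/T \ ,
  \]
  so $N_t/t\to\nu$ uniformly. It remains to note that for $n\geq2$
  \[
    |n/t_n-\nu| \ \leq \ \sup_{t\geq(n-1)\delta}|N_t/t-\nu| \ .
  \]
  To see this, take $t=t_n$ if $t_n$ is finite, and let $t\to\infty$ if it is
  not.
\end{proof}

\begin{thebibliography}{99}

\bibitem{lapicque} L.~Lapicque. Recherches quantitatives sur l'excitation
  \'electrique des nerfs trait\'ee comme une polarisation. {\em J. Physiol.
    Pathol. G\'en.} 9:620--635, 1907.

\bibitem{pakdaman} K.~Pakdaman. Periodically forced leaky integrate-and-fire
  model. {\em Phys. Rev. E} 63:041907, 2001.

\bibitem{brette} R.~Brette. Dynamics of one-dimensional spiking neuron models.
  {\em J. Math. Biol.} 48:38--56, 2004.

\bibitem{jaeger} T.~J\"ager. Neuronal coding of pacemaker neurons -- A random
  dynamical systems approach. arXiv:0903.4664, 2009.

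\bibitem{arnold} L.~Arnold. {\em Random Dynamical Systems}. Springer, 1998.

\bibitem{herman} M.~Herman. Une m\'ethode pour minorer les exposants de
  Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme
  d'Arnold et de Moser sur le tore de dimension 2. {\em Comment. Math. Helv.}
  58:453--502, 1983.

\bibitem{lilu} W.~Li and K.~Lu. Rotation numbers for random dynamical systems on
  the circle. {\em Trans. Amer. Math. Soc.} 360:5509--5528, 2008.

\bibitem{kns} P.~Kasprzak, A.~Nawrocki and J.~Signerska-Rynkowska.
  Integrate-and-fire models with an almost periodic input function.
  arXiv:1610.04434, 2016.

\bibitem{resets} {\em Hard resets compose: exact time-parallel spiking neurons
    via piecewise-affine map scans}. arXiv:2612.11799, 2026.

\bibitem{gk} A.~Gorodetski and V.~Kleptsyn. Parametric Furstenberg theorem on
  random products of $SL(2,\R)$ matrices. {\em Adv. Math.} 378:107522, 2021.

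\bibitem{dgk} P.~Duarte, A.~Gorodetski and V.~Kleptsyn. The fibered rotation
  number. arXiv:2512.00195, 2025.

\bibitem{sfgp} J.~Stark, U.~Feudel, P.~Glendinning and A.~Pikovsky. Rotation
  numbers for quasi-periodically forced monotone circle maps. {\em Dyn. Syst.}
  17:1--28, 2002.

\bibitem{lilloyd} Z.~Li and S.~Lloyd. Lift-free approaches to random rotation
  number and numerical approximation. arXiv:2603.25208, 2026.

\bibitem{cfs} I.~P.~Cornfeld, S.~V.~Fomin and Ya.~G.~Sinai. {\em Ergodic
    Theory}. Springer, 1982.

\bibitem{kingman} J.~F.~C.~Kingman. The ergodic theory of subadditive stochastic
  processes. {\em J. Roy. Statist. Soc. Ser. B} 30:499--510, 1968.

\bibitem{rt} F.~Rhodes and C.~L.~Thompson. Rotation numbers for monotone
  functions on the circle. {\em J. London Math. Soc. (2)} 34:360--368, 1986.

\end{thebibliography}

\end{document}
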